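# Backward Elimination Selects Support Vectors at the Minimax Rate for Every Bounded Kernel

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The time a Support Vector Machine (SVM) needs to classify a point is proportional to its number of support vectors. To shorten it, [Chapelle, 1998] proposed deleting the support vectors one at a time, always choosing the deletion and the new coefficients that move the hyperplane least. The method did well in experiments but came with no error bound. We determine, for every bounded kernel and up to constant factors in $k$, how well a machine can be approximated in the worst case by $k$ of its training vectors. We also show that this greedy method, with one added constraint, reaches that limit.

The reason is geometric. The best deletion is the point where an ellipsoid growing around the current coefficients first touches a coordinate hyperplane, so no coefficient ever changes sign. A single linear constraint therefore fixes the $\ell_1$ norm $A$ of the coefficients. Under this constraint, we prove that the error with $k$ vectors is at most

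$$\frac{A\,d_m}{\sqrt{k-m-1}}\qquad\text{for every } m\le k-2,$$

where $d_m$ is the Kolmogorov width of the set of feature vectors.

A matching lower bound holds for each bounded kernel separately. Measure errors relative to $A$, and take the worst case over all training sets and penalties. Then *backward elimination with $48k$ vectors is at least as accurate as an exhaustive search over all subsets of $k$ vectors with arbitrary coefficients.* This compares worst cases; we do not claim optimality on each individual machine.

Section 2 states the problem and reviews earlier work. Section 3 gives the main theorems, with consequences for the separable case and for kernel quadrature with positive weights. Section 4 computes the optimal rates of the usual histogram kernels in fixed dimension. It also measures, for the Gaussian kernel, the gain from using vectors outside the training set. The longer proofs are in the appendices.

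## 2 Reduced Support Vector Sets

### 2.1 Support Vector Machines

Let $K(\mathbf x,\mathbf z)=\Phi(\mathbf x)\cdot\Phi(\mathbf z)$ be a bounded kernel on a set $X$, where $\Phi$ takes values in a real Hilbert space. A training set is a finite list of pairs $(\mathbf x_i,y_i)\in X\times\{-1,1\}$, with repetitions allowed. Put $\mathbf u_i=y_i\Phi(\mathbf x_i)$.

An SVM with penalty $C\in(0,\infty]$ maximizes $\sum\alpha_i-\frac12\|\sum\alpha_i\mathbf u_i\|^2$ subject to $\sum y_i\alpha_i=0$ and $0\le\alpha_i\le C$. It classifies by the sign of $\mathbf w\cdot\Phi(\mathbf x)+b$. Keeping only the $N\ge1$ support vectors, we have

$$\mathbf w=\sum_{i=1}^N\alpha_i\mathbf u_i,\qquad\alpha_i>0.\tag{1}$$

Any sum of the form (1) is called an *expansion*, and $A=\sum\alpha_i$ is its *mass*. We use two consequences of the Kuhn-Tucker conditions.

- In the separable case $C=\infty$, the support vectors satisfy $\mathbf w\cdot\mathbf u_i=1-y_ib$. Hence $A=\|\mathbf w\|^2$.
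- If the two classes have the same size and $C$ is small enough, then $\alpha_i=C$ for all $i$ is a solution, with $b=0$. We call it a *uniform machine*.

### 2.2 Measures of accuracy

A reduced set method replaces $\mathbf w$ by a combination of $k$ feature vectors. These are either *selected* from the training set, as in [Osuna and Girosi, 1998], or *constructed* freely, as in [Burges, 1996]. The best possible guarantee for selection is

$$\mathrm{Sel}_k=\sup\ \frac1A\ \min_{|T|\le k}\ \mathrm{dist}\big(\mathbf w,\ \mathrm{span}\{\Phi(\mathbf x_i):i\in T\}\big).$$

The supremum is over all SVMs on $X$, and $T$ ranges over subsets of the training set. We define $\mathrm{Free}_k$ in the same way, with an infimum over $k$ arbitrary points of $X$.

The *Kolmogorov widths* of the kernel are

$$d_m=\inf_{\dim E\le m}\ \sup_{\mathbf x\in X}\ \mathrm{dist}(\Phi(\mathbf x),E),$$

where $E$ ranges over linear subspaces. In particular, $d_0^2=\sup K(\mathbf x,\mathbf x)$.

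### 2.3 Earlier work

Maurey's sampling argument [Pisier, 1981] gives the error $Ad_0/\sqrt k$. Two lines of work improve on it with coefficients of arbitrary sign. Forward orthogonal greedy selection achieves the entropy numbers of the symmetric convex hull of $\Phi(X)$ [Siegel and Xu, 2022, Li and Siegel, 2024]. The sampling theorem of [Dolbeault et al., 2023], based on the solution of the Kadison-Singer problem, implies that some $O(m)$ vectors give the error $O(Ad_m/\sqrt m)$.

For nonnegative coefficients, [Hayakawa et al., 2022] obtain spectral bounds, which section 3.6 improves. Randomized rounding under linear constraints [Bansal, 2019] is a related way of cancelling a few directions exactly while averaging out the others.

Backward elimination is also known as Optimal Brain Surgeon [Hassibi and Stork, 1993], and a close variant for SVMs appears in [Schölkopf et al., 1999]. It finds the best subset of linearly independent vectors when the target is close enough to a sparse combination [Couvreur and Bresler, 2000].

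Two ingredients of our analysis have precedents. [Leamer, 1975] observed that dropping the least significant variable of a regression changes no sign. The coreset constructions of [Bădoiu and Clarkson, 2008] and [Clarkson, 2010] use the fact that one of $j$ points can be deleted at squared cost $O(j^{-2})$. To our knowledge, the width bound for backward elimination and its optimality for each kernel are new.

## 3 Backward elimination

### 3.1 Algorithm

Write $U\gamma=\sum\gamma_i\mathbf u_i$, and fix $c\ge0$ linear constraints $B\gamma=B\alpha$. Our main choice is the *mass constraint* $\sum\gamma_i=A$. For a set $S$ of indices, let $L_S$ be the space of vectors $v$ supported on $S$ with $Bv=0$.

Start from $\gamma=\alpha$. While the support $S$ of $\gamma$ has more than $c$ elements, perform the following step.

- If some nonzero $v\in L_S$ has $Uv=0$, choose $p\in S$ maximizing $|v_p|/\gamma_p$, and replace $\gamma$ by $\gamma-(\gamma_p/v_p)v$.
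- Otherwise, replace $\gamma$ by a minimizer of $\|\mathbf w-U\gamma'\|$ among the $\gamma'\in\gamma+L_S$ that vanish at some index of $S$.

Ties are broken arbitrarily, and no sign condition is imposed in the minimization. We write $\mathbf w_k=U\gamma$ for the first iterate with at most $k$ nonzero coefficients. Let $\mathrm{Elim}_k$ be the supremum of $\|\mathbf w-\mathbf w_k\|/A$ over all SVMs on $X$ and all runs under the mass constraint. Then

$$\mathrm{Free}_k\le\mathrm{Sel}_k\le\mathrm{Elim}_k .$$

The second step has a standard closed form. Let $G$ be the Gram matrix of the $\mathbf u_i$, let the columns of $Z$ be a basis of $L_S$, and put $Q=Z(Z^TGZ)^{-1}Z^T$. Choose $p$ minimizing $\gamma_p^2/Q_{pp}$ among the indices with $Q_{pp}>0$, and update

$$\gamma\leftarrow\gamma-\gamma_pQ_{\cdot p}/Q_{pp},\qquad Q\leftarrow Q-Q_{\cdot p}Q_{p\cdot}/Q_{pp}.$$

When $G$ is invertible, the whole run takes $O(N^3)$ operations.

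For $c=0$, the second step solves problem (18) of [Chapelle, 1998]. The eigenvector formula given there does not return the exact minimizer in general. Our results concern the exact one.

### 3.2 Conservation of the signs

**Lemma 1** *Every iterate satisfies $\gamma\ge0$ and $\mathbf w-U\gamma\perp UL_S$. If $\gamma'$ is the next iterate and $\delta=\|U\gamma'-U\gamma\|$, then*

$$\|\mathbf w-U\gamma'\|^2=\|\mathbf w-U\gamma\|^2+\delta^2,\tag{2}$$

$$\delta\,|v_p|\le\gamma_p\|Uv\|\qquad\text{for all } v\in L_S,\ p\in S.\tag{3}$$

**Proof:** The first two properties hold for $\gamma=\alpha$. Suppose they hold for $\gamma$. Since $\gamma'-\gamma\in L_S$, orthogonality gives (2).

In a step of the first kind, $\delta=0$ and the residual is unchanged. The choice of $p$ ensures $\gamma'\ge0$.

In a step of the second kind, orthogonality shows that $v^*=\gamma'-\gamma$ minimizes $\|Uv\|$ among the $v\in L_S$ that cancel a nonzero coordinate of $\gamma$. When $v_p\ne0$, comparing $v^*$ with $-(\gamma_p/v_p)v$ gives (3). If $\gamma'$ had a negative coordinate, then $tv^*$ would cancel that coordinate for some $0<t<1$. This contradicts minimality, because $Uv^*\neq0$. Finally, if $S'$ is the support of $\gamma'$, then $\gamma'$ minimizes the error on $\gamma'+L_{S'}$. This gives the new orthogonality relation. ∎

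### 3.3 Bound on the error

**Theorem 1** *For every expansion, backward elimination under the mass constraint keeps nonnegative coefficients of sum $A$. For all $m\ge0$ and $k\ge m+2$,*

$$\|\mathbf w-\mathbf w_k\|\le\frac{A\,d_m}{\sqrt{k-m-1}}.$$

**Proof:** See appendix A.

The algorithm knows neither $m$ nor the subspaces defining $d_m$. One run produces nested reduced sets that satisfy all these bounds at once.

For $m=0$ we recover Maurey's rate. For $m=k-1$ we obtain $\mathrm{Elim}_{2k}\le d_{k-1}/\sqrt k$. This is at most $\sqrt{2\pi e}$ times the $k$-th entropy number of the symmetric convex hull of $\Phi(X)$ (see appendix B). The entropy rates of forward selection are thus attained without changing the signs or the mass.

For general expansions, the constraint cannot be dropped.

**Proposition 1** *For all $k\ge1$ and $\varepsilon>0$, there is an expansion over linearly independent vectors with the following properties. Its mass and the norms of its vectors are at most $1+\varepsilon$. It lies within $\varepsilon$ of one of these vectors. Elimination without constraint gives $\|\mathbf w-\mathbf w_k\|\ge1-\varepsilon$.*

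**Proof:** See appendix A.

### 3.4 Optimality

**Theorem 2** *For every bounded kernel and every $k\ge1$,*

$$\mathrm{Elim}_{48k}\ \le\ \frac{d_{16k-1}}{\sqrt{32k}}\ \le\ \mathrm{Sel}_k .$$

*Moreover, for every integer $1\le r\le k$,*

$$\mathrm{Elim}_{k+3r+1}\ \le\ \frac{d_{k+2r}}{\sqrt r}\ \le\ 125\,(k/r)^{5/2}\ \mathrm{Sel}_k .$$

**Proof:** See appendix B.

Up to constant factors in $k$, the minimax error of selection is therefore $d_k/\sqrt k$. No smoothness of the kernel or regularity of its widths is assumed. The second statement shows that about $(1+\varepsilon)k$ vectors suffice if one accepts a factor depending only on $\varepsilon$ in the error.

Since $X$ is arbitrary, it can be the set of support vectors of a given machine. The comparison then involves only machines trained on those same points.

### 3.5 Separable case

When $C=\infty$, the Kuhn-Tucker conditions control the mass. It is then natural to impose the *balance constraint* $\sum y_i\gamma_i=0$ instead.

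**Theorem 3** *Let $(\mathbf w,b)$ be an optimal separating hyperplane.*

*(i) Under the balance constraint, for $k\ge2$, the vector $\mathbf w_k$ is exactly the normal vector of the optimal separating hyperplane of the retained examples. For $k\ge m+2$,*

$$\frac{\|\mathbf w-\mathbf w_k\|^2}{\|\mathbf w\|^2}=1-\frac{\|\mathbf w_k\|^2}{\|\mathbf w\|^2}\le\frac{d_m^2\,\|\mathbf w\|^2}{k-m-1}.$$

*(ii) If $|b|<1$, elimination without any constraint satisfies, for $k>m$,*

$$\|\mathbf w-\mathbf w_k\|\le\frac{d_m\,\|\mathbf w\|^2}{(1-|b|)\sqrt{k-m}}.$$

*(iii) Suppose that $0<d_m\le\kappa\, d_{2m}$ for all $m\ge1$. For every $k\ge1$, there is a separable training set for which every combination of $k$ training vectors is at distance at least $c_\kappa d_k\|\mathbf w\|^2/\sqrt k$ from $\mathbf w$. The constant $c_\kappa>0$ depends only on $\kappa$.*

**Proof:** See appendix C.

Under the balance constraint, translating $\Phi$ does not affect the algorithm. In (i) with $m=0$, we may thus replace $d_0$ by the radius $R$ of the smallest ball containing the support vectors. The relative squared error is then at most $R^2\|\mathbf w\|^2/(k-1)$. The quantity that bounds the leave-one-out error in [Chapelle, 1998] therefore also bounds the size of the reduced set.

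### 3.6 Bound in terms of the eigenvalues

A second constraint adapts the bound to the coefficients of the given machine. For a probability measure $\mu$ on $X$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int\Phi\otimes\Phi\,d\mu$. Let $E$ be spanned by the first $m$ eigenvectors.

**Theorem 4** *Let $k\ge m+3$.*

*(i) Given an expansion, take $\mu=\sum(\alpha_i/A)\delta_{\mathbf x_i}$. Elimination that preserves both $\sum\gamma_i$ and $\sum\gamma_i\,\mathrm{dist}(\mathbf u_i,E)$ satisfies*

$$\|\mathbf w-\mathbf w_k\|^2\le\frac{A^2}{k-m-2}\sum_{j>m}\lambda_j .$$

*(ii) Let $\mu$ be any probability measure, with $\Phi$ measurable and the feature space separable. There are $k$ points $\mathbf x_i$ and weights $\gamma_i\ge0$ of sum 1 such that*

$$\Big\|\int\Phi\,d\mu-\sum_{i=1}^k\gamma_i\Phi(\mathbf x_i)\Big\|^2\le\frac1{k-m-2}\sum_{j>m}\lambda_j .$$

**Proof:** See appendix A.

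The left side of (ii) is the squared worst-case error of a kernel quadrature rule. For nonnegative weights, [Hayakawa et al., 2022] guarantee the order $\sum_{j\ge k}\lambda_j$. When $\lambda_j\asymp j^{-2s}$ with $s>1/2$, theorem 4 improves this from $k^{1-2s}$ to $k^{-2s}$.

## 4 Influence of the kernel

In this section $X=[0,1]^n$ and $K=e^{-D/\sigma^2}$, where $D$ is one of the four dissimilarities compared in [Chapelle, 1998]. The dimension $n$ and the bandwidth $\sigma$ are fixed, and implicit constants may depend on them.

### 4.1 Histogram kernels

**Theorem 5** *As $k\to\infty$, both $\mathrm{Sel}_k$ and $\mathrm{Elim}_k$ behave as follows.*

| Kernel | $D(\mathbf x,\mathbf z)$ | Error |
|---|---|---|
| $L_1$ | $\sum\lvert x_l-z_l\rvert$ | $\Theta\big(k^{-1}\log^{n-1}k\big)$ |
| $\chi^2$ | $\sum(x_l-z_l)^2/(x_l+z_l)$ | $\exp\big(-\Theta(k^{1/(2n)})\big)$ |
| Gaussian | $\sum(x_l-z_l)^2$ | $\exp\big(-\frac{1+o(1)}{2n}(n!\,k)^{1/n}\log k\big)$ |
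| Hellinger (rotalink) | $\sum(\sqrt{x_l}-\sqrt{z_l})^2$ | same as Gaussian |

**Proof:** See appendix D.

### 4.2 Constructed vectors

Theorem 2 cannot extend to constructed vectors for all kernels: one such vector represents any linear SVM on a ball. For the Gaussian kernel we can determine their advantage within a factor of 2. Let $k_{\rm Sel}(\varepsilon)$ be the least $k$ with $\mathrm{Sel}_k\le\varepsilon$, and define $k_{\rm Elim}$ and $k_{\rm Free}$ likewise.

**Theorem 6** *For the Gaussian kernel on $[0,1]^n$, as $\varepsilon\to0$,*

$$k_{\rm Elim}(\varepsilon)\sim k_{\rm Sel}(\varepsilon)\sim\frac1{n!}\left(\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^n,$$

$$\frac{n+1}2-o(1)\ \le\ \frac{k_{\rm Sel}(\varepsilon)}{k_{\rm Free}(\varepsilon)}\ \le\ n+1+o(1).$$

**Proof:** See appendix D.

For this kernel, elimination matches the best selection even in the leading constant. Construction saves a further factor of the order of the input dimension, although our construction does not control the size of the coefficients.

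## 5 Conclusion

For every bounded kernel, the worst-case accuracy of support vector selection is governed by $d_k/\sqrt k$. Backward elimination with one linear constraint attains it up to a constant factor in $k$, with nested subsets and unchanged signs. Two questions remain open here: the best constant in place of 48, and the exact gain of constructed vectors for the Gaussian kernel.

## References

[Alexander and Hirschowitz, 1995] Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, 4.

[Bădoiu and Clarkson, 2008] Bădoiu, M. and Clarkson, K. (2008). Optimal core-sets for balls. *Computational Geometry*, 40.

[Bansal, 2019] Bansal, N. (2019). On a generalization of iterated and randomized rounding. In *Proc. STOC*.

[Blekherman and Teitler, 2015] Blekherman, G. and Teitler, Z. (2015). On maximum, typical and generic ranks. *Mathematische Annalen*, 362.

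[Burges, 1996] Burges, C. (1996). Simplified support vector decision rules. In *Proc. ICML*.

[Chapelle, 1998] Chapelle, O. (1998). *Support Vector Machines et Classification d'Images*. Internship report, École Normale Supérieure de Lyon and AT&T.

[Clarkson, 2010] Clarkson, K. (2010). Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6.

[Couvreur and Bresler, 2000] Couvreur, C. and Bresler, Y. (2000). On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM Journal on Matrix Analysis and Applications*, 21.

[Dolbeault et al., 2023] Dolbeault, M., Krieg, D., and Ullrich, M. (2023). A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis*, 63.

[Hassibi and Stork, 1993] Hassibi, B. and Stork, D. (1993). Second order derivatives for network pruning: Optimal Brain Surgeon. In *Advances in Neural Information Processing Systems 5*.

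[Hayakawa et al., 2022] Hayakawa, S., Oberhauser, H., and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. In *Advances in Neural Information Processing Systems 35*.

[Leamer, 1975] Leamer, E. (1975). A result on the sign of restricted least-squares estimates. *Journal of Econometrics*, 3.

[Li and Siegel, 2024] Li, Y. and Siegel, J. (2024). Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 34.

[Naor and Youssef, 2017] Naor, A. and Youssef, P. (2017). Restricted invertibility revisited. In *A Journey Through Discrete Mathematics*. Springer.

[Osuna and Girosi, 1998] Osuna, E. and Girosi, F. (1998). Reducing the run-time complexity of support vector machines. In *Proc. ICPR*.

[Pisier, 1981] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

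[Schölkopf et al., 1999] Schölkopf, B., Mika, S., Burges, C., Knirsch, P., Müller, K.-R., Rätsch, G., and Smola, A. (1999). Input space versus feature space in kernel-based methods. *IEEE Transactions on Neural Networks*, 10.

[Siegel and Xu, 2022] Siegel, J. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68.

[Spielman and Srivastava, 2012] Spielman, D. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190.

[Van Trees, 1968] Van Trees, H. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

[Warren, 1968] Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133.

## A Proofs of theorems 1 and 4 and of proposition 1

**Lemma 2** *Let $E$ be a subspace of dimension at most $m$. A step that starts from $j=|S|>m+c$ vectors has length*

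$$\delta\le\frac1{j-m-c}\sum_{i\in S}\gamma_i\,\mathrm{dist}(\mathbf u_i,E).$$

**Proof:** Let $\mathbf r_i$ be the component of $\mathbf u_i$ orthogonal to $E$, and choose numbers $a_i>\gamma_i\|\mathbf r_i\|$. To $\xi\in\mathbb R^S$ associate the vector $v$ with $v_i=\gamma_i\xi_i/\sqrt{a_i}$.

The $\xi$ for which $Bv=0$ and $Uv\perp E$ form a subspace of dimension at least $j-m-c$. Let $P$ be the orthogonal projection onto it. On this subspace,

$$Uv=T\xi,\qquad\text{where } T\xi=\sum_{i\in S}\xi_i\frac{\gamma_i\mathbf r_i}{\sqrt{a_i}},$$

and (3) becomes $\delta|\xi_p|\le\sqrt{a_p}\,\|T\xi\|$.

Apply this inequality to $\xi=Pe_p$, whose $p$-th coordinate is $P_{pp}$, and sum over $p$. By Cauchy-Schwarz,

$$\delta\,(j-m-c)\le\delta\,\mathrm{tr}\,P\le\sum_p\sqrt{a_p}\,\|TPe_p\|\le\Big(\sum_pa_p\Big)^{1/2}\|TP\|_{HS}.$$

The Hilbert-Schmidt norm satisfies

$$\|TP\|_{HS}^2\le\|T\|_{HS}^2=\sum_i\frac{\gamma_i^2\|\mathbf r_i\|^2}{a_i}\le\sum_ia_i .$$

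Letting each $a_i$ decrease to $\gamma_i\|\mathbf r_i\|$ proves the lemma. ∎

Now suppose that every iterate satisfies $\sum\gamma_i\,\mathrm{dist}(\mathbf u_i,E)\le M$. Each support size occurs at most once during the run. By (2) and lemma 2, for $k>m+c$,

$$\|\mathbf w-\mathbf w_k\|^2\le M^2\sum_{j>k}\frac1{(j-m-c)^2}\le\frac{M^2}{k-m-c}.\tag{4}$$

**Proof of theorem 1:** By lemma 1 and the constraint, the coefficients are nonnegative with sum $A$. Hence (4) holds with $c=1$ and $M=A\sup_X\mathrm{dist}(\Phi(\mathbf x),E)$. Take the infimum over $E$. ∎

**Proof of theorem 4:** Put $\tau=\sum_{j>m}\lambda_j=\int\mathrm{dist}(\Phi,E)^2d\mu$. For (i), apply (4) with $c=2$ and $M=A\int\mathrm{dist}(\Phi,E)\,d\mu\le A\sqrt\tau$.

For (ii), first suppose $\tau>0$. By the law of large numbers, there are finitely supported probability measures for which the integrals of $\Phi$ and of $\mathrm{dist}(\Phi,E)$ converge to those under $\mu$. Run the algorithm on them with all labels $+1$ and the same two constraints, keeping $E$ fixed. The series in (4) is strictly less than $1/(k-m-2)$, and this slack eventually absorbs the approximation error.

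If $\tau=0$, then $\Phi\in E$ almost surely. As $E$ has finite dimension, the mean lies in the convex hull of $\Phi(X)\cap E$. Carathéodory's theorem gives an exact rule with at most $m+1$ points. ∎

**Proof of proposition 1:** Let $\mathbf s_0,\dots,\mathbf s_k$ be the unit vertices of a regular simplex centered at 0. Let $\mathbf e,\mathbf f_1,\dots,\mathbf f_L$ be orthonormal and orthogonal to them. For small $\eta,t>0$, with $2^{-L}<\eta^2$, set

$$\mathbf z_i=\mathbf s_i+\frac{\eta\,\mathbf e}{k+1},\qquad\mathbf c_l=\mathbf e+t^l\mathbf f_l,\qquad\mathbf w=\eta\sum_{i=0}^k\mathbf z_i+\sum_{l=1}^L2^{-l}\mathbf c_l .$$

These vectors are linearly independent, and $\sum\mathbf z_i=\eta\mathbf e$. Without constraints, the length of a deletion is the coefficient of the deleted vector times its distance to the span of the others.

Suppose that $\mathbf c_L,\dots,\mathbf c_{l+1}$ have been deleted. Each was replaced by its projection $\mathbf e$, so the common coefficient $a$ of the $\mathbf z_i$ satisfies

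$$\eta a=\eta^2+2^{-l}-2^{-L}>2^{-l}.$$

Among the remaining vectors $\mathbf c_1,\dots,\mathbf c_l$, the cheapest to delete is $\mathbf c_l$, at length $2^{-l}t^l$. Let $h>0$ be the distance from $\mathbf e$ to the span of $k$ of the $\mathbf z_i$. Deleting a $\mathbf z_i$ has length

$$\eta a\Big(h^{-2}+\sum_{l'\le l}t^{-2l'}\Big)^{-1/2}\sim\eta a\,t^l\qquad(t\to0).$$

For $t$ small enough, all the $\mathbf c_l$ are therefore deleted first, and $\mathbf w_k$ lies in the span of $k$ of the $\mathbf z_i$.

Let $\eta\to0$, with $t\to0$ chosen accordingly. The mass and the norms tend to 1, both $\mathbf w$ and $\mathbf c_1$ tend to $\mathbf e$, and $h\to1$. ∎

## B Proof of theorem 2

We use the restricted invertibility theorem of [Spielman and Srivastava, 2012] in the following form. *If $H\ne0$ is a positive semidefinite $j\times j$ matrix and $0<\theta<1$, then $H$ has a principal submatrix of size $\lfloor\theta^2\,\mathrm{tr}H/\|H\|\rfloor$ whose eigenvalues are all at least $(1-\theta)^2\,\mathrm{tr}H/j$.* The idea of first passing to a set of maximal volume appears in [Naor and Youssef, 2017].

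**Lemma 3** *Let $1\le s<j$, $\theta=(s/j)^{1/3}$ and $0<t<d_{j-1}$. There are $s$ points of $X$ whose Gram matrix has least eigenvalue at least $t^2(1-\theta)^3$.*

**Proof:** The volume of a family of vectors is the square root of its Gram determinant. Let $V$ be the supremum of the volumes of $j-1$ feature vectors. It is finite since $K$ is bounded, and positive since $d_{j-1}>0$.

Fix $t<t'<d_{j-1}$. Choose $j-1$ feature vectors of volume at least $Vt/t'$, and one more at distance at least $t'$ from their span. These $j$ vectors have volume at least $tV$, while any $j-1$ of them have volume at most $V$. Each is therefore at distance at least $t$ from the span of the others. Writing their Gram matrix as $t^2G$, this says that $(G^{-1})_{ii}\le1$ for all $i$.

Put $H=\big((1-\theta)G^{-1}+\theta I\big)^{-1}$. Then

$$G\succeq(1-\theta)H,\qquad\|H\|\le\frac1\theta,\qquad\mathrm{tr}H\ge\frac{j^2}{\mathrm{tr}H^{-1}}\ge j .$$

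Restricted invertibility gives a principal submatrix of $H$ of size $\theta^3j=s$ with least eigenvalue at least $(1-\theta)^2$. The corresponding points have the required property. ∎

**Proof of theorem 2:** In both displays, the first inequality is theorem 1.

For the second, let $k<s<j$ with $s$ even. We may assume $d_{j-1}>0$. Take the points of lemma 3, give each label to half of them, and consider the uniform machine, for which $\mathbf w/A=\frac1s\sum y_i\Phi(\mathbf x_i)$. Subtracting any combination of $k$ training vectors leaves at least $s-k$ coefficients of absolute value $1/s$. Letting $t\to d_{j-1}$, we obtain

$$\mathrm{Sel}_k\ge d_{j-1}\,(1-\theta)^{3/2}\,\frac{\sqrt{s-k}}s .\tag{5}$$

With $s=2k$ and $j=16k$ we have $\theta=1/2$, which proves the first statement.

For the second statement, take $s$ even in $\{k+r,k+r+1\}$ and $j=s+r$. Then $s\le3k$, $j\le4k$, $j-1\le k+2r$, and $1-\theta\ge r/(3j)\ge r/(12k)$. The claim follows from (5), since $3\cdot12^{3/2}<125$. ∎

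**Comparison with entropy numbers.** Suppose that $2^k$ balls of radius $\epsilon$ cover the symmetric convex hull of $\Phi(X)$. For $0<t<d_{k-1}$, the volume argument above gives $k$ feature vectors, each at distance at least $t$ from the span of the others. Their symmetric convex hull has $k$-dimensional volume at least $(2t)^k/k!$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Comparing volumes gives $t/\sqrt k\le\sqrt{2\pi e}\,\epsilon$, as claimed in section 3.3.

## C Proof of theorem 3

In (i) and (ii) the constraints are homogeneous, so every iterate $\gamma$ belongs to $L_S$. Lemma 1 then gives $\mathbf w-U\gamma\perp U\gamma$. Together with $\mathbf w\cdot\mathbf u_i=1-y_ib$, this yields

$$\sum_i\gamma_i(1-y_ib)=\mathbf w\cdot U\gamma=\|U\gamma\|^2=\|\mathbf w\|^2-\|\mathbf w-U\gamma\|^2 .$$

Since $\gamma\ge0$, the mass of every iterate is at most $\|\mathbf w\|^2$ in case (i), and at most $\|\mathbf w\|^2/(1-|b|)$ in case (ii). Both bounds now follow from (4).

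To finish (i), we first check that a step from at least three vectors never leads to $\gamma=0$. A step of the first kind leaves $U\gamma\ne0$ unchanged. For a step of the second kind, take $i,l\in S$ with opposite labels. Since $\mathbf w\cdot(\mathbf u_i+\mathbf u_l)=2$, a small positive multiple of $\mathbf u_i+\mathbf u_l$ is a better candidate than 0.

Next, orthogonality to $UL_S$ means that $(\mathbf w-\mathbf w_k)\cdot\mathbf u_i=\beta y_i$ on $S$ for some real $\beta$. Equivalently,

$$y_i\big(\mathbf w_k\cdot\Phi(\mathbf x_i)+b+\beta\big)=1\qquad(i\in S).$$

With $\gamma\ge0$ and $\sum y_i\gamma_i=0$, these are the Kuhn-Tucker conditions for the retained examples.

For (iii), let $m=\lceil72\pi\kappa^{10}\rceil k$ and $s=4m$. Lemma 3 with $j=8s$ gives $s$ points whose Gram matrix has least eigenvalue at least $\lambda=d_{32m}^2/9$. Choose a subspace $E$ of dimension at most $m$ within distance $2d_m$ of every feature vector.

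Let $P$ be the orthogonal projection of $\mathbb R^s$ onto the space of $v$ with $\sum v_i=0$ and $\sum v_i\Phi(\mathbf x_i)\perp E$. Then $\mathrm{tr}P\ge2m$. A standard Gaussian vector $v$ of this space satisfies

$$\mathbb E\|v\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge2m\sqrt{2/\pi},\qquad\mathbb E\Big\|\sum_iv_i\Phi(\mathbf x_i)\Big\|^2\le16\,m\,d_m^2 .$$

Hence some nonzero $v$ in this space has

$$\|v\|_1^2\ge\frac m{2\pi d_m^2}\Big\|\sum_iv_i\Phi(\mathbf x_i)\Big\|^2 .$$

Label the points by the signs of the $v_i$, arbitrarily where $v_i=0$. They are separable because their Gram matrix is invertible. The optimal hyperplane satisfies $\|v\|_1\le\mathbf w\cdot\sum v_i\Phi(\mathbf x_i)$. Thus $A=\|\mathbf w\|^2\ge m/(2\pi d_m^2)$, and the doubling assumption gives $A\lambda\ge4k$.

We also have $A=\|\mathbf w\|^2\ge\lambda\|\alpha\|_2^2$. Any $k$ of the $\alpha_i$ therefore sum to at most $\sqrt{kA/\lambda}\le A/2$, and the remaining ones have Euclidean norm at least $A/(2\sqrt s)$. Every selection of $k$ vectors thus has error at least

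$$\frac{A\sqrt\lambda}{2\sqrt s}=\frac{A\,d_{32m}}{12\sqrt m}\ge c_\kappa\frac{A\,d_k}{\sqrt k}.\qquad∎$$

## D Proofs of theorems 5 and 6

Theorems 1 and 2 reduce theorem 5 to estimates of the widths. For the exponential rates, it is enough to use

$$\frac{d_{k+2}}{125\,k^{5/2}}\le\mathrm{Sel}_k\le\mathrm{Elim}_k\le d_{k-2}.\tag{6}$$

### D.1 The $L_1$ kernel

On $[0,1]$ with Lebesgue measure, the exponential kernel has eigenvalues of order $j^{-2}$ and uniformly bounded orthonormal eigenfunctions [Van Trees, 1968]. Its $n$-fold product also has uniformly bounded eigenfunctions. The number of positive integer vectors with $j_1\cdots j_n\le t$ is of order $t\log^{n-1}t$, so the ordered eigenvalues of the product satisfy $\lambda_j\asymp j^{-2}\log^{2n-2}j$.

The mean squared distance from $\Phi(\mathbf x)$ to any $m$-dimensional subspace is at least $\sum_{j>m}\lambda_j$. For the leading eigenspace, Mercer's expansion bounds the squared distance at every point by a constant times this sum. Hence $d_m\asymp m^{-1/2}\log^{n-1}m$. Theorem 1 and the first part of theorem 2 give the stated rate.

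### D.2 The $\chi^2$ kernel

With $g=\sigma^{-2}$ and the convention $0/0=0$, the one-dimensional factor is

$$K_1(x,z)=e^{-gx}e^{-gz}\exp\Big(\frac{4g\,xz}{x+z}\Big).$$

*Upper bound.* The kernel $1/(x+\bar z)$ is positive definite on the right half-plane. The feature map $\Phi_1$ therefore extends holomorphically there, with

$$\|\Phi_1(x)\|^2=\exp\big(2g(\mathrm{Im}\,x)^2/\mathrm{Re}\,x\big).$$

For $0<h\le1$, this is bounded uniformly on the disc of center $3h/4$ and radius $h/2$. Thus $q$ terms of the Taylor series approximate $\Phi_1$ on $[h/2,h]$ within $O(2^{-q})$. On $[0,4^{-q}]$ we have $\|\Phi_1(x)-\Phi_1(0)\|=O(2^{-q})$.

A space of dimension $2q^2+1$ therefore approximates $\Phi_1$ on $[0,1]$ within $O(2^{-q})$. Its tensor power gives $d_{(2q^2+1)^n}=O(2^{-q})$.

*Lower bound.* Take the points $x_i=e^{-i/q}$ for $1\le i\le q^2$. In the positive semidefinite order, $K_1$ dominates $4g\,xe^{-gx}ze^{-gz}/(x+z)$. By Cauchy's determinant formula, the squared distance from $\Phi_1(x_p)$ to the span of the other feature vectors is at least

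$$2g\,e^{-2g}\,x_p\prod_{i\ne p}\Big(\frac{x_p-x_i}{x_p+x_i}\Big)^2\ \ge\ 2g\,e^{-2g-q}\prod_{l\ge1}\tanh^4\frac l{2q}\ =\ e^{-O(q)} .$$

The last step holds because $-\log\tanh$ is decreasing and integrable on $(0,\infty)$.

On the product grid of $j=q^{2n}$ points, the inverse Gram matrix is a tensor power, so its trace is at most $e^{O(q)}$. The least eigenvalue of the Gram matrix is thus at least $e^{-O(q)}$. Given a subspace of dimension $j-1$, some combination of these $j$ feature vectors with unit coefficient vector is orthogonal to it. This gives $\sqrt j\,d_{j-1}\ge e^{-O(q)}$.

Together the two bounds show that $\log(1/d_m)\asymp m^{1/(2n)}$.

### D.3 The Gaussian and Hellinger kernels

The change of variables $x_l\mapsto\sqrt{x_l}$ turns the Hellinger kernel into the Gaussian one. After rescaling and translation, $X$ is a cube centered at 0, and we may take

$$\Phi(\mathbf x)=e^{-\|\mathbf x\|^2/2}\,\Psi(\mathbf x),\qquad\Psi(\mathbf x)=\big(\mathbf x^a/\sqrt{a!}\big)_{a\in\mathbb N^n}.$$

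Let $E_q$ be spanned by the coordinates with $|a|\le q$. Its dimension is $D_q=\binom{q+n}n\sim q^n/n!$. We have

$$\mathrm{dist}(\Phi(\mathbf x),E_q)^2\le\frac{\|\mathbf x\|^{2q+2}}{(q+1)!}\le e^{O(q)}q^{-q}.\tag{7}$$

Conversely, a polynomial of degree at most $q$ that is bounded by 1 on $X$ has coefficients at most $e^{O(q)}$. This follows by expanding it in products of Chebyshev polynomials. Since $a!\le q!$ for $|a|\le q$, every $\mathbf c\in E_q$ satisfies

$$\sup_X|\mathbf c\cdot\Phi(\mathbf x)|\ge\rho_q\|\mathbf c\|,\qquad\rho_q=e^{-O(q)}q^{-q/2}.\tag{8}$$

Any subspace of dimension less than $D_q$ is orthogonal to some unit vector of $E_q$, so $d_{D_q-1}\ge\rho_q$. With (7), this gives

$$\log(1/d_m)\sim\frac1{2n}(n!\,m)^{1/n}\log m .$$

By (6), this completes the proof of theorem 5 and proves the first statement of theorem 6.

### D.4 Constructed vectors

*Upper bound.* We use the theorem of [Alexander and Hirschowitz, 1995]: *if $q\ge5$ and $r(n+1)\ge D_q$, then no nonzero polynomial of degree at most $q$ vanishes together with its gradient at $r$ generic points.* The factor 2 below arises as in the bound of [Blekherman and Teitler, 2015] on maximal ranks.

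Take $r=\lceil D_q/(n+1)\rceil$ and such points $\mathbf z_1,\dots,\mathbf z_r$. They can be chosen real, since the condition is Zariski open. Every linear functional on polynomials of degree at most $q$ is then a combination of values and first derivatives at the $\mathbf z_i$.

For $|a|\le q$, apply the combination that extracts the coefficient of $\mathbf z^a$ to the map $\mathbf z\mapsto t^{-|a|}\sqrt{a!}\,\Psi(t\mathbf z)$. As $t\to0$, the result is the $a$-th basis vector plus $O(t)$. Every element of $E_q$ is therefore a limit of vectors

$$\sum_{i=1}^r\big(c_i\Psi(t\mathbf z_i)+\partial_{\mathbf v_i}\Psi(t\mathbf z_i)\big).$$

Replacing each directional derivative by a difference quotient shows that it is a limit of combinations of $2r$ feature vectors of points of $X$. By (7),

$$\mathrm{Free}_{2r}\le e^{O(q)}q^{-q/2}.\tag{9}$$

*Lower bound.* Let $\mathcal C$ be the convex hull of $\Phi(X)$ and $\mathcal B$ its symmetric convex hull. The vectors $\mathbf w/A$ of uniform machines are dense in $\frac12(\mathcal C-\mathcal C)$. Every element of $\mathcal B$ is the sum of an element of $\mathcal C-\mathcal C$ and a multiple of $\Phi(0)$. Its distance to the combinations of $k+1$ feature vectors is thus at most $2\,\mathrm{Free}_k$. Also, by (8), the projection of $\mathcal B$ onto $E_q$ contains the ball of radius $\rho_q$.

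Fix $0<\eta<1/2$, put $p=\lfloor(1-\eta)D_q\rfloor$, and suppose $(k+1)(n+1)\le p$. Project onto $E_q$ all combinations of $k+1$ vectors $\Psi(\mathbf z)$ with $\mathbf z\in\mathbb R^n$. The result is a cone $\mathcal V$, which is the image of a polynomial map $F:\mathbb R^p\to\mathbb R^{D_q}$ of degree at most $q+1$.

We now use the counting method of [Warren, 1968]: *$l\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(4e\Delta l/p)^p$ strict sign patterns.* Divide $[0,1]^{D_q}$ into $M^{D_q}$ open cubes, and apply this bound to the polynomials $F_a-i/M$ for $0\le i\le M$. For large $q$, the cone $\mathcal V$ meets at most $(C_0qM)^{(1-\eta)D_q}$ of the cubes, where $C_0$ is an absolute constant.

With $M=\lceil(C_0q)^{1/\eta}\rceil$, some cube is missed. Its center has norm at most $\sqrt{D_q}$ and lies at distance at least $1/(2M)$ from $\mathcal V$. Rescaling this center into the ball of radius $\rho_q$ gives

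$$\mathrm{Free}_k\ge\frac{\rho_q}{4M\sqrt{D_q}}=e^{-O(q)}q^{-q/2}.\tag{10}$$

The right sides of (9) and (10) both cross the level $\varepsilon$ at $q\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$, where $D_q\sim k_{\rm Sel}(\varepsilon)$. Hence

$$\frac{1-\eta-o(1)}{n+1}\le\frac{k_{\rm Free}(\varepsilon)}{k_{\rm Sel}(\varepsilon)}\le\frac{2+o(1)}{n+1}.$$

Since $\eta$ is arbitrary, theorem 6 follows. ∎
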